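\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newcommand{\PS}{\mathcal{P}_S}
\newcommand{\PT}{\mathcal{P}_T}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\overline{B}}

\begin{document}
\title{Isolation Distributional Kernel Revisited:\\
A Short Proof of the Characteristic Property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
We give a short proof of the theorem of Ting, Xu, Washio and Zhou that the
hypersphere Isolation Kernel is characteristic with probability one as the
number of partitionings grows. Their argument goes through sphere packing, a
case analysis and the rank of a Gram matrix, and it does not establish that any
partition receives unequal masses from the two distributions. We exhibit such a
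partition directly, using only the fact that it lies between two concentric
balls. The proof covers every dimension, data domain and subsample size
$\psi\ge2$, and all pairs of distributions at once. We also show that their
other theorem, the data dependent property, is false as printed, and we prove a
corrected version in a few lines.
\end{abstract}}
\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

\IEEEPARstart{A}{nomaly} detection often comes down to comparing two
distributions. Kernel mean embedding \cite{KME} does so by turning each
distribution into a vector. The kernel is called \emph{characteristic} if
distinct distributions always receive distinct vectors.

Ting, Xu, Washio and Zhou \cite{IDK,IDK-KDD} built Isolation Distributional
Kernel (IDK) on a version of Isolation Kernel \cite{IK} whose features are
random hyperspheres centred at data points. The theorem on which IDK rests
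\cite[Theorem~2]{IDK} says that this kernel is characteristic with
probability~$1$ as the number $t$ of partitionings tends to infinity. We take
it as their main theorem.

Our observation is that \emph{one partition of each partitioning is enough, and
its exact shape is irrelevant}. This paper makes three contributions:
\begin{enumerate}
\item Giving a short and complete proof of the characteristic property, with
no regularity assumption on the densities or on the domain.
\item Making the probabilistic claim exact. One event of probability $1$ serves
all pairs of distributions, and the subsamples may share a dataset of size as
small as $t$.
\item Correcting the data dependent property \cite[Theorem~1]{IDK}. A single
exact integral replaces the approximated triple integrals, and two examples
show why the statement has to change.
\end{enumerate}

\section{Background}

This section fixes the setting of \cite{IDK} and reviews the proof given there.
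Table~\ref{tbl_symbols} collects the notation. All sets and measures are Borel.

\begin{table}[t]
\centering
\caption{Notation.}
\label{tbl_symbols}
\begin{tabular}{ll}
\toprule
$\ell$ & distance on $\Rd$\\
$B(x,r)$, $\cB(x,r)$ & open and closed balls under $\ell$\\
$\nu=\mathcal{P}_D$ & distribution of the points of the dataset $D$\\
$\psi$, $t$ & subsample size; number of partitionings\\
$\theta_j$ & partition around the centre $z_j$\\
$\Phi$, $\widehat{\Phi}$ & feature map; kernel mean map\\
$\kappa_t$, $\kappa$ & Isolation Kernel from $t$ partitionings; its limit\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Isolation Kernel and its mean map}

Let $\ell$ be the Euclidean distance, or the distance of any other norm on
$\Rd$. Given $\psi\ge2$ centres $z_1,\dots,z_\psi$, the hypersphere of $z_j$ is
the open ball of radius $r_j=\min_{k\ne j}\ell(z_j,z_k)$. Overlaps are resolved
in favour of the nearer centre, which yields the disjoint partitions
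\[
\theta_j=\{x\in B(z_j,r_j):\ \ell(x,z_j)<\ell(x,z_k)\ \ \forall k\ne j\}.
\]

Let $D$ be an i.i.d.\ sample from $\nu$. Given $D$, draw $t$ independent
subsamples, each consisting of $\psi$ entries of $D$ chosen uniformly without
replacement. Write $\theta_{ij}$ for the $j$-th partition of the $i$-th
subsample.

\begin{definition}[\cite{IDK}]
The feature map, Isolation Kernel and its kernel mean map are
\begin{gather*}
\Phi(x)=\big(\mathbf{1}(x\in\theta_{ij})\big)_{i,j},\qquad
\kappa_t(x,y)=\tfrac1t\langle\Phi(x),\Phi(y)\rangle,\\
\widehat{\Phi}(\mathcal{P})=\int\Phi\,d\mathcal{P}
=\big(\mathcal{P}(\theta_{ij})\big)_{i,j}.
\end{gather*}
\end{definition}

We use $\mathbb{E}$ for expectation over centres $z_1,\dots,z_\psi$ drawn
i.i.d.\ from $\nu$, and put
\begin{equation}
\kappa(x,y)=\mathbb{E}\sum_{j=1}^{\psi}\mathbf{1}(x,y\in\theta_j).
\label{eq_kappa}
\end{equation}

\textbf{The distributions.} In \cite{IDK}, $\nu$ and the distributions to be
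compared are strictly positive on a set $\cX\subseteq\Rd$ and zero outside it.
Positivity is used there both for densities and for the masses of nonempty
subsets. In either sense, all these distributions have the same null sets. We
therefore lose nothing by working with the larger class
\[
\mathbb{P}=\{\text{probability measures }\mathcal{P}:\ \mathcal{P}\ll\nu\},
\]
where $\mathcal{P}\ll\nu$ denotes absolute continuity and $\nu$ is arbitrary.

\textbf{The limit.} In \cite{IDK}, $\psi$ is fixed and $t\to\infty$, with $|D|$
much larger than both. We need only $|D|\ge t$. The datasets and subsamples for
different values of $t$ may be coupled in any way.

\subsection{The existing proof and two key issues}

Let $R$ be the region where the densities of $\PS$ and $\PT$ differ. The proof
in \cite[Section~4.1]{IDK} appeals to random-close packing to obtain an
uncovered region, and argues that a Gram matrix has full rank. It then
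separates the case in which a partition contains $R$ from the case in which a
partition cuts $R$, and notes that the first case cannot persist forever.

\subsubsection*{First issue: Cutting $R$ does not imply unequal masses}
The piece cut from $R$ may have the same mass under $\PS$ and $\PT$, and the
proof does not exclude this. For instance, splitting the plane by one random
axis-parallel line can separate any two points and cut any region of positive
area. Yet it cannot distinguish two distributions with the same marginals.

\subsubsection*{Second issue: The exceptional event depends on the pair}
The argument treats one pair $\PS,\PT$ at a time, whereas injectivity concerns
uncountably many pairs. It also treats subsamples of one dataset as if they
were independent.

\section{Proposed Proof}

\subsection{Two ingredients}

The only property of the partitions that we use is
\begin{equation}
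B(z_1,r_1/2)\ \subseteq\ \theta_1\ \subseteq\ B(z_1,r_1).
\label{eq_sandwich}
\end{equation}
The first inclusion holds because $\ell(x,z_1)<r_1/2$ forces
$\ell(x,z_k)>r_1/2$ for all $k\ne1$.

We also use the law of large numbers: for fixed $x$ and $y$,
\begin{equation}
\kappa_t(x,y)\to\kappa(x,y)\quad\text{with probability }1.
\label{eq_lln}
\end{equation}
If the subsamples are taken to be independent, as in \cite{IDK}, this is the
usual strong law. For a shared dataset, use Hoeffding's bound
$2e^{-2m\epsilon^2}$ on the probability that an average deviates from its mean
by $\epsilon$ or more. It holds for $m$ independent $[0,1]$-valued variables,
and also, with $m=\lfloor n/\psi\rfloor$, for the average of a $[0,1]$-valued
function over all $\psi$-tuples of distinct entries of an i.i.d.\ sample of
size $n$ \cite[Theorem~1 and Section~5]{Hoeffding}. Given $D$, the value
$\kappa_t(x,y)$ is an average of the first kind, and its conditional mean is an
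average of the second kind. Hence
\[
\Pr\big(|\kappa_t(x,y)-\kappa(x,y)|\ge2\epsilon\big)
\le4e^{-2\lfloor t/\psi\rfloor\epsilon^2},
\]
and the Borel--Cantelli lemma gives Eq~\ref{eq_lln}.

\subsection{Theoretical Analysis: Why is Isolation Kernel characteristic?}

The idea is as follows: \textbf{some ball holds more of the excess of $\PS$
over $\PT$ than the five times larger ball holds of the deficit, and with
positive probability $\theta_1$ covers the small ball while collecting too
little deficit to cancel it.}

\begin{thm}\label{thm_char}
Let $\psi\ge2$. With probability $1$, simultaneously for all distinct
$\PS,\PT\in\mathbb{P}$,
\begin{multline}
\lim_{t\to\infty}\frac1t\big\|\widehat{\Phi}(\PS)-\widehat{\Phi}(\PT)\big\|^2\\
=\mathbb{E}\sum_{j=1}^{\psi}\big(\PS(\theta_j)-\PT(\theta_j)\big)^2>0.
\label{eq_main}
\end{multline}
That is, Isolation Kernel is almost surely characteristic in the limit
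$t\to\infty$.
\end{thm}

\begin{proof}
Let $\mu=\PS-\PT$, with positive and negative parts $\mu^+$ and $\mu^-$. These
live on disjoint sets, have the same positive total mass, and vanish on
$\nu$-null sets.

\emph{Step 1: Find the ball.} Take a compact set $K$ with
$\mu^+(K)>0=\mu^-(K)$, and let $K_s$ be its open $s$-neighbourhood. Fix $s>0$
so small that $5^d\mu^-(K_{6s})<\mu^+(K)$. If $v$ is the volume of $B(0,s)$,
exchanging the order of integration gives
\begin{align*}
\int_{K_s}\mu^-(B(a,5s))\,da&\le5^dv\,\mu^-(K_{6s})\\
&<v\,\mu^+(K)\le\int_{K_s}\mu^+(B(a,s))\,da.
\end{align*}
So there are a point $a$ and a number $c$ with
\[
\mu^-(B(a,5s))<c<\mu^+(B(a,s)).
\]
In particular $\nu(B(a,s))>0$.

\emph{Step 2: Cover it by a partition.} For $z\in B(a,s)$, let $R_z$ be the
largest $r$ with $\mu^-(B(z,r))\le c$. It exists because this mass is left
continuous in $r$ and tends to $\mu^-(\Rd)=\mu^+(\Rd)>c$. By maximality, and
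because $B(z,4s)\subseteq B(a,5s)$,
\[
\mu^-(\cB(z,R_z))\ge c>\mu^-(B(z,4s)).
\]
Thus the shell $A_z=\cB(z,R_z)\setminus B(z,4s)$ has positive mass under
$\mu^-$, hence under $\nu$. The event\footnote{It is measurable, since
$R_z\ge r$ if and only if $\mu^-(B(z,r))\le c$.}
\[
z_1\in B(a,s),\qquad z_2,\dots,z_\psi\in A_{z_1}
\]
therefore has probability $\int_{B(a,s)}\nu(A_z)^{\psi-1}d\nu(z)>0$. On this
event $4s\le r_1\le R_{z_1}$, so Eq~\ref{eq_sandwich} gives
\[
B(a,s)\subseteq B(z_1,2s)\subseteq\theta_1\subseteq B(z_1,R_{z_1}).
\]
Hence $\mu(\theta_1)\ge\mu^+(B(a,s))-c>0$, which proves the inequality in
Eq~\ref{eq_main}.

\emph{Step 3: Pass to the limit.} By Eq~\ref{eq_lln} and Fubini's theorem, with
probability $1$ we have $\kappa_t\to\kappa$ almost everywhere for
$\nu\otimes\nu$. This event does not involve $\mu$. On it, dominated
convergence gives, for every pair in $\mathbb{P}$,
\begin{align*}
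\tfrac1t\big\|\widehat{\Phi}(\PS)-\widehat{\Phi}(\PT)\big\|^2
&=\iint\kappa_t\,d\mu\,d\mu\\
&\to\iint\kappa\,d\mu\,d\mu=\mathbb{E}\sum_j\mu(\theta_j)^2.\qedhere
\end{align*}
\end{proof}

The proof is unchanged if ties between centres are broken by a fixed rule.
Counting the uncovered region as one more partition only adds a nonnegative
term to Eq~\ref{eq_main}.

\subsection{Dirac measures and Gram matrices}

The two remarks below are not needed for Theorem~\ref{thm_char}.

\textbf{Dirac measures.} The detectors in \cite{IDK} also embed Dirac and
empirical measures, which need not belong to $\mathbb{P}$. Suppose that $\cX$
is open and that its nonempty open subsets have positive $\nu$-mass. Then
$\kappa$ distinguishes \emph{all} probability measures on $\cX$. Indeed, Steps
1 and 2 use absolute continuity only to see that $B(a,s)$ and $A_z$ have
positive $\nu$-mass. Both sets meet $\cX$, since they carry mass of $\mu^+$ or
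$\mu^-$. So do their interiors, since $\cX$ is open and
$R_z\ge5s-\ell(a,z)>4s$.

\textbf{Gram matrices.} Eq~\ref{eq_kappa} shows that $\kappa$ is positive
semi-definite, which is all that a kernel mean map requires. Strict
definiteness is also easy. Take distinct $x_1,\dots,x_m$ in the support of
$\nu$, where $m\ge2$, and let $\epsilon=\min_{i>1}\ell(x_1,x_i)$. If these
points are atoms, put $z_1$ at $x_1$ and the other centres at a nearest $x_i$.
If $\nu$ has no atoms, put $z_1$ in $B(x_1,s)$ and the other centres in
$B(x_1,\epsilon/2)\setminus B(x_1,3s)$, with $s$ small. Either event has some
probability $p>0$, and by Eq~\ref{eq_sandwich} it makes $x_1$ the only $x_i$ in
$\theta_1$. Hence $\sum_{i,j}c_ic_j\kappa(x_i,x_j)\ge pc_1^2$ for all real
$c_1,\dots,c_m$, and likewise for every other index.

\section{Data Dependent Property}

Theorem~1 of \cite{IDK} compares the kernels $\kappa(\cdot,\cdot\,|\,\nu)$ and
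$\kappa(\cdot,\cdot\,|\,\nu')$ obtained from two distributions with the same
null sets, whose densities satisfy $\rho<\rho'$ on a region $\cE$. It asserts
that
\begin{equation}
\kappa(x,y\,|\,\nu)>\kappa(x,y\,|\,\nu')
\label{eq_dd}
\end{equation}
for all $x,y\in\cE$, once $\psi$ is so large that the relevant centre and its
nearest neighbour lie in $\cE$. The proof there uses this assumption to neglect
hyperspheres that leave $\cE$. The assertion is false in this form
(Section~\ref{sec_examples}), so we prove a corrected one.

\subsection{An exact formula and the corrected theorem}

Here $\ell$ may be any Borel measurable metric. Both $x$ and $y$ lie in
$\theta_1$ exactly when $z_2,\dots,z_\psi$ all avoid $U_{z_1}$, where
\begin{multline*}
U_z=\cB(x,\ell(x,z))\cup\cB(y,\ell(y,z))\\
\cup\cB\big(z,\max\{\ell(x,z),\ell(y,z)\}\big).
\end{multline*}
By the symmetry of the centres,
\begin{equation}
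\kappa(x,y\,|\,\nu)=\psi\int\big(1-\nu(U_z)\big)^{\psi-1}d\nu(z).
\label{eq_exact}
\end{equation}
Call a centre $z$ \emph{local} if $U_z\setminus\cE$ is a null set.

\begin{thm}\label{thm_dd}
Let $x\ne y$, and let every ball around $x$ or $y$ meet $\cE$ in positive
$\nu$-mass. Assume that, for some $\gamma>0$ and all large $\psi$, the local
centres contribute more than $\gamma\,\kappa(x,y\,|\,\nu')$ to
Eq~\ref{eq_exact} for $\nu'$. Then Eq~\ref{eq_dd} holds for all large $\psi$.
\end{thm}

\begin{proof}
Let $g(z)=1-\nu(U_z)$ and $g'(z)=1-\nu'(U_z)$, and put $h=\ell(x,y)/2$. By the
triangle inequality, $U_z$ contains $B(x,h)$ or $B(y,h)$. So every local $z$
satisfies
\[
g(z)-g'(z)\ge\delta:=\min_{w\in\{x,y\}}(\nu'-\nu)(B(w,h)\cap\cE)>0.
\]
Since $L^p$ norms tend to the essential supremum, Eq~\ref{eq_exact} gives
\begin{equation}
\big(\kappa(x,y\,|\,\nu)/\psi\big)^{1/(\psi-1)}\to\|g\|_\infty,
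\label{eq_root}
\end{equation}
and likewise for $\nu'$. Taking the same roots in the assumption shows that the
local centres form a set of positive mass on which $g'$ has essential supremum
$\|g'\|_\infty$. Hence $\|g\|_\infty\ge\|g'\|_\infty+\delta$, and
Eq~\ref{eq_root} completes the proof.
\end{proof}

The assumption is automatic for nearby interior points. Let $\ell$ come from a
norm, put $e=\ell(x,y)$, and suppose that the distributions have positive
Lebesgue densities on $B(x,12e)\subseteq\cE$. Since
$U_z\subseteq\cB(x,3\max\{e,\ell(x,z)\})$, every $z\in B(x,4e)$ is local. A
nonlocal $z$ thus has $U_z\supseteq B(x,4e)$, whereas $z\in B(x,e)$ has
$U_z\subseteq\cB(x,3e)$. The nonlocal share of Eq~\ref{eq_exact} therefore
tends to zero.

\subsection{Why are the corrections needed?}
\label{sec_examples}

\noindent\textbf{First example}: \emph{The case $x=y$ must be excluded, and the
threshold for $\psi$ must depend on the pair.} Let $\cX=[-1,1]$ and
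$\cE=(-\frac12,\frac12)$. Let $\rho$ be $\frac13$ on $[-1,0)$ and $\frac23$ on
$[0,1]$. Let $\rho'$ be $\frac34$ on $\cE$ and $\frac14$ on the rest of $\cX$.
For $x=y=0$, the set $U_z$ is the interval between $-z$ and $2z$. If a density
equals $\alpha$ just left of $0$ and $\beta$ just right of $0$,
Eq~\ref{eq_exact} gives
\[
\lim_{\psi\to\infty}\kappa(0,0)
=\frac{\beta}{\alpha+2\beta}+\frac{\alpha}{2\alpha+\beta}.
\]
This is $\frac{13}{20}$ for $\nu$ and $\frac23$ for $\nu'$. So
Eq~\ref{eq_dd} is reversed at $(0,0)$ for every large $\psi$. By continuity of
Eq~\ref{eq_exact} in $y$, for each such $\psi$ it is also reversed at $(0,y)$
for all sufficiently small $y\ne0$.

\smallskip
\noindent\textbf{Second example}: \emph{It is not enough that the hypersphere
stays in $\cE$.} Let $\cX=[-3,3]$, $\cE=(-\frac43,3)$, $x=-1$ and $y=1$. Let
$\rho'(w)=(w+4)/24$, and let $\nu$ be the equal mixture of $\nu'$ and the
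uniform distribution on $[-\frac53,-\frac43]$. Then $\rho=\rho'/2$ on $\cE$.
For $z\ge0$,
\[
U_z=[-2-z,\ \max\{2-z,1+2z\}],\qquad U_{-z}=-U_z.
\]
Every $U_z$ contains $[-\frac53,\frac53]$, so $g=g'/2$. As $\|g'\|_\infty>0$,
Eq~\ref{eq_root} shows that Eq~\ref{eq_dd} is reversed for all large $\psi$.

Yet the hypersphere stays in $\cE$. The interval $U_z$ slides to the left as
$z$ runs through $[-\frac13,\frac13]$, and it grows with $|z|$ outside this
range. As $\rho'$ is increasing, $g$ and $g'$ have their unique maximum at
$z=\frac13$, where $U_z=[-\frac73,\frac53]$. Condition on $x,y\in\theta_1$ and
let $\psi\to\infty$. Under either distribution, $z_1$ tends to $\frac13$ and
its nearest neighbour tends to $\frac53$, in probability. The hypersphere thus
tends to $(-1,\frac53)$, whose closure lies in $\cE$.

\section{Relation to Earlier Work}

The closest work is the original argument \cite{IDK,IDK-KDD}, which
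Table~\ref{tbl_compare} compares with ours. Later papers \cite{Curse,Mass} refer
back to it for the full-rank step, and we know of no other proof of the
theorem.

\begin{table}[t]
\centering
\caption{Two arguments for the characteristic property.}
\label{tbl_compare}
\begin{tabular}{lll}
\toprule
 & Ting et al.\ \cite{IDK} & Theorem~\ref{thm_char}\\
\midrule
Geometry & random-close packing & Eq~\ref{eq_sandwich}\\
Partitions examined & all $\psi+1$ & one\\
Case analysis & two cases & none\\
Gram matrix rank & used & not used\\
Unequal masses & not established & Steps 1 and 2\\
Probability $1$ & one pair at a time & all pairs at once\\
\bottomrule
\end{tabular}
\end{table}

Davies and Ghahramani \cite{Davies} study kernels of the form
Eq~\ref{eq_kappa} for general random partitionings. Proving that a kernel is
characteristic through $\iint\kappa\,d\mu\,d\mu>0$ is the criterion of
Sriperumbudur et al.\ \cite[Theorem~7]{Sriperumbudur}. Panda, Shen and
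Vogelstein \cite{Panda} treat forest kernels under the assumption that all
leaves shrink to zero size. That assumption is unavailable here, because $\psi$
is fixed. Ball Divergence \cite{Pan} distinguishes two measures by balls whose
centres and radii come from sample points. It uses whole balls, whereas the
partitions here are clipped by the other centres.

Several of our devices are classical. The averaging in Step~1 is the one used
to prove uniqueness of uniformly distributed measures
\cite{Christensen}, \cite[Chapter~3]{Mattila}; it lets us avoid covering and
differentiation theorems. Replacing a set by comparable balls is familiar from
the differentiation of measures \cite[Chapter~7]{Rudin}. Eq~\ref{eq_exact} is
the empty-region calculation for mutual nearest neighbours, and the value
$\frac23$ in the first example is well known in that setting \cite{Schilling}.

\section{Conclusions}

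The hypersphere Isolation Kernel is characteristic because each partition lies
between two concentric balls of comparable radii. One averaging step finds a
ball on which the two distributions differ by a safe margin, and one placement
of the centres turns it into a partition with unequal masses. This proves the
main theorem of \cite{IDK} in full. The data dependent property does not hold
as printed. It does hold for each pair of distinct points and all large $\psi$,
provided that the locality assumption covers the balls around the two points as
well as the hypersphere.

\end{document}
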